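# Sharp Bounds for Treatment Effect Generalization from a Network of Trials under Outcome Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Asiaee, Pal, Beck and Huling (2026) found sharp bounds on a target average treatment effect from one two-arm trial whose outcome distributions are within a likelihood ratio $\Lambda$ of the target's. Their bounds treat each arm separately. We extend their theorem to any finite network of trials and treatments, with arbitrary covariates and integrable outcomes, when the shift comes from an unmeasured modifier common to all arms. Separate treatment of the arms is then sharp for all data if and only if the network has no loop. For two trials the sharp bounds have a closed form, in which disagreement between the trials in one arm tightens the bounds in the others. With two arms and continuous outcomes, both endpoints improve strictly unless the arms show exactly the same disagreement. We also determine the largest possible loss from separating the arms. For two-arm trials it amounts to replacing $\Lambda$ by $\Lambda^2$, and we give the optimal value for every number of arms. Finally, we show that the general problem is NP-hard, and we give a consistent interval estimator with finite-sample coverage.

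## 1 Introduction

A randomized trial measures a treatment effect in the population it enrolls, while decisions usually concern another population. Weighting and standardization correct for differences in measured covariates (Cole and Stuart, 2010). They leave open the possibility that the populations also differ in an unmeasured effect modifier.

Asiaee et al. (2026) address this by confining the likelihood ratio of target and trial outcomes, given covariates and arm, to $[\Lambda^{-1},\Lambda]$. Their main result, Theorem 4, covers one trial, two arms and bounded outcomes. It says that the sharp interval for the target average treatment effect (ATE) is obtained by bounding the two arm means and subtracting. We call it the *single-trial theorem*.

Evidence often comes from several trials, or from several sites of one trial, and these need not compare the same treatments. The single-trial theorem can be applied to each source and the intervals intersected. A refinement intersects the density envelopes within each arm. Both methods overlook a consequence of randomization: all arms of a trial sample the same population, so they have the same distribution of the modifier. This restriction does not affect the bounds for one trial. With two trials it can determine the sign of the effect, and with three it can identify the effect exactly (Section 6).

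This paper makes four contributions.

- **Sharp bounds for every network.** Theorem 4 gives the joint identified set of all target means, and a formula for the sharp bound on every contrast. The single-trial theorem is a special case.
- **Closed forms with strict improvement.** Theorem 5 solves the two-trial problem for arbitrary outcomes. Corollary 6 handles any number of two-arm trials with binary outcomes.
- **The exact reach of arm-wise analysis.** Theorem 7 shows that arm-wise bounds are always sharp precisely for loop-free networks. Theorem 8 finds the smallest inflation of $\Lambda$ that accounts for their loss on all networks.
- **Computation and estimation.** We give a greedy algorithm for two trials, a hardness result for general networks (Theorem 9), and a consistent confidence interval (Theorem 10).

The single-trial interval cannot be narrowed in its own setting. Our gains come from combining trials under a model that gives the same bounds for one trial and is stronger than the arm-wise model when loops are present.

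## 2 Related work

**Generalizability and transportability of treatment effects.** Dahabreh et al. (2020) transport effects from several trials under exchangeability. Manski (2020) proposes intersecting the identified sets of individual studies. In network meta-analysis, loops are used to check consistency of the evidence (Lu and Ades, 2006). Here they also narrow the identified set.

**Sensitivity analysis for external validity violations.** Nie et al. (2021) bound the density ratio of an unmeasured modifier between two locations. We impose that kind of restriction on each trial. Wang (2026) combines the model of Asiaee et al. with confounding in a single source and bounds quantile effects. For several sources, Boyarsky et al. (2026) restrict site-level regression coefficients, and Zou and Ding (2026) restrict study-level biases.

**Connection to confounding sensitivity analysis and sharp bounds.** In the marginal sensitivity model of Tan (2006), Dorn and Guo (2023) prove that subtracting arm-wise bounds is sharp. Dorn et al. (2025) give the tail-average formula for integrable outcomes, so removing boundedness for one trial is not new. Olivas-Martinez and Tchetgen Tchetgen (2026) add an instrument to that model.

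The closest work is Qi and Xiong (2026). They study binary outcomes in confounded environments that share one potential-outcome law, and characterize when subtracting sharp mean intervals is sharp. They split each environment into groups with extreme selection probabilities and ask for a common value of one joint probability. These steps are binary counterparts of Lemma 3 and of the proof of Corollary 6. Our sources are randomized and have different potential-outcome laws, the target has no outcome data, and outcomes and networks are arbitrary.

**Techniques.** The reduction to extreme likelihood-ratio vectors parallels the staircase mechanisms of Kairouz et al. (2016). Gluing distributions along an acyclic structure goes back to Vorob'ev (1962). The elimination of a joint probability in Theorem 5 is in the spirit of Fine (1982), and Theorem 9 is related to the hardness of correlation polytopes (Pitowsky, 1991).

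## 3 Problem Formulation and Notation

There are trials $k=1,\dots,K$ with laws $P^k$, and a target population with law $P^o$. The finite set of arms $\mathcal A$ contains $+1$ and $-1$. A unit has covariates $X\in\mathcal X\subseteq\mathbb R^p$ and real potential outcomes $\mathbf Y=(Y(a))_{a\in\mathcal A}$.

The *network* $\mathcal N$ is the bipartite graph with an edge $(k,a)$ whenever trial $k$ includes arm $a$. It has no isolated vertex. Let $S_a$ be the set of trials that include $a$. A *loop* is a cycle in $\mathcal N$. Two trials of the same two arms already form a loop.

We observe $(X,A,Y)$ in each trial and only $X$ in the target. The estimands are $\mu_a=\mathbb E^o[Y(a)]$ and the ATE $\tau=\mu_{+1}-\mu_{-1}$. Let $F_{ka}(\cdot\mid x)$ be the law of $Y$ given $A=a,X=x$ in trial $k$, and put
$$H_{ka}(dx,dy)=P^o_X(dx)\,F_{ka}(dy\mid x).$$

**Assumption 1 (Internal validity and overlap).** For each $(k,a)\in\mathcal N$:

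1. $Y=Y(A)$ and $\mathbf Y\perp A\mid X$ under $P^k$.
2. $e_{ka}(X):=P^k(A=a\mid X)\ge\eta>0$.
3. The weight $w_k=dP_X^o/dP_X^k$ exists, and $\int|y|\,dH_{ka}<\infty$.

This assumption holds throughout. Statements conditional on $x$ are meant for $P_X^o$-almost every $x$. We fix $\Lambda>1$ and write
$$\rho=\frac1{1+\Lambda},\qquad \omega=\Lambda-\Lambda^{-1},\qquad \kappa=\Lambda+\Lambda^{-1}.$$

### 3.1 Identification from one trial

For an integrable $W\sim F$, let $\phi^+_\Lambda(F)$ be the maximum of $\mathbb E[RW]$ over random variables $R\in[\Lambda^{-1},\Lambda]$ with mean one. It is known (Dorn et al., 2025, Section 3) that
$$\phi_\Lambda^+(F)=\Lambda^{-1}\mathbb EW+\omega\int_{1-\rho}^1F^{-1}(u)\,du=\min_t\big\{t+\Lambda\mathbb E(W-t)_+-\Lambda^{-1}\mathbb E(t-W)_+\big\}.\tag{1}$$
The single-trial theorem says that $(\mu_{+1},\mu_{-1})$ ranges over a rectangle. Its upper endpoints are $\mathbb E^o[\phi^+_\Lambda(F_{1a}(\cdot\mid X))]$, and its lower endpoints follow by reflection.

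### 3.2 Unmeasured effect modification

Suppose $Y(a)=g_a(X,U,\xi)$, where $U$ is unmeasured. Suppose also that the functions $g_a$ and the law of the noise $\xi$ given $(X,U)$ are the same in all populations. Asiaee et al. motivate their model with such a structure.

If the density ratio of $U\mid X$ between trial $k$ and the target lies in $[\Lambda^{-1},\Lambda]$, then integrating out $(U,\xi)$ gives the same bound for the whole vector $\mathbf Y\mid X$. This is the restriction we use.

## 4 Outcome-Shift Sensitivity Model

### 4.1 The sensitivity model

**Definition 2 (Shared outcome shift).** Laws $(P^o,P^1,\dots,P^K)$ are *admissible* at level $\Lambda$ if they reproduce the observed distributions and, for every $k$,
$$\Lambda^{-1}P^o(\mathbf Y\in\cdot\mid x)\le P^k(\mathbf Y\in\cdot\mid x)\le\Lambda P^o(\mathbf Y\in\cdot\mid x).\tag{2}$$
The data are *compatible* if admissible laws exist. The resulting sets of values of $\mu=(\mu_a)_a$ and of $\tau$ are $\mathcal M(\Lambda)$ and $\mathcal T(\Lambda)$.

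The *arm-wise* model imposes (2) only on the law of $Y(a)$, separately for each $(k,a)\in\mathcal N$. This is the model of Asiaee et al. applied to every trial. Its identified sets are $\mathcal M^{\rm arm}(\Lambda)$, which is a product of intervals, and $\mathcal T^{\rm arm}(\Lambda)$. By definition $\mathcal T\subseteq\mathcal T^{\rm arm}$, and $\mathcal T^{\rm arm}$ lies inside the single-trial interval of every trial that includes both $+1$ and $-1$.

### 4.2 Sharp identification bounds

Although $U$ is unrestricted, finitely many values suffice. Let $\mathcal V=\{\Lambda^{-1},\Lambda\}^K$. A unit of *type* $v\in\mathcal V$ is $v_k$ times as frequent in trial $k$ as in the target, given $X$.

**Lemma 3 (Finite types).** Laws $Q_a$ of $(X,Y(a))$, $a\in\mathcal A$, are the target laws of an admissible model if and only if $Q_a=\sum_vG_{av}$, where $G_{av}$ and $\Pi_v$ are nonnegative measures satisfying
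$$\sum_{v}v_kG_{av}=H_{ka}\ \ ((k,a)\in\mathcal N),\qquad G_{av}(\cdot\times\mathbb R)=\Pi_v\ \ (\text{all }a,v),\qquad\sum_v\Pi_v=P^o_X.\tag{3}$$
The model can be realized as in Section 3.2 with a modifier taking at most $2^K$ values. See Appendix A.1.

The arms interact only through the type distribution $\Pi$, so the bounds can be computed by attaching a price to each type. Let $\nu_a(\cdot\mid x)=\sum_{k\in S_a}F_{ka}(\cdot\mid x)$, and let $f_{ka}(x,y)$ be the density of $F_{ka}$ with respect to $\nu_a$. For $z\in\mathbb R^{\mathcal V}$, define the finite linear program
$$\Psi_a(z;x,y)=\max\Big\{\sum_vz_vq_v:\ q\ge0,\ \ \sum_vv_kq_v=f_{ka}(x,y)\text{ for all }k\in S_a\Big\}.$$

**Theorem 4 (Sharp bounds for any network).** Suppose the data are compatible. Then $\mathcal M(\Lambda)$ is compact and convex. For every $c\in\mathbb R^{\mathcal A}$,
$$\max_{\mu\in\mathcal M(\Lambda)}c^\top\mu=\mathbb E^o\Big[\inf_{t\in\mathbb R^{\mathcal A\times\mathcal V}}D_c(X,t)\Big],\tag{4}$$
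where
$$D_c(x,t)=\max_v\sum_at_{av}+\sum_a\int\Psi_a\big((c_ay-t_{av})_v;x,y\big)\,\nu_a(dy\mid x).$$
In particular, $\mathcal T(\Lambda)=[\tau^-,\tau^+]$, and every value in this interval is attained. Taking $(c_{+1},c_{-1})=\pm(1,-1)$, with all other entries zero, gives $\pm\tau^\pm$. See Appendix A.2.

The infimum in (4) is a finite-dimensional convex problem for each $x$, whatever the outcome distribution.

### 4.3 Closed forms

Consider two trials that both include all arms. Fix $x$ and drop it from the notation. Integrals are against $\nu_a(dy\mid x)$. Define
$$\ell_a=\frac{\max(f_{1a},f_{2a})}{\Lambda},\qquad s_a=\frac{f_{1a}+f_{2a}}{\kappa},\qquad u_a=\Lambda\min(f_{1a},f_{2a}),$$
$$\delta_a=\tfrac12\int|f_{1a}-f_{2a}|,\qquad B_a=\frac{1-\Lambda^{-1}-\delta_a}{\kappa},\qquad B=\min_aB_a .$$
Thus $\delta_a$ is the total variation distance between the trials in arm $a$.

For $g\ge0$, let $T^+(g;b)$ be the integral of $y$ over the top $b$ units of mass of $g\,d\nu_a$, splitting an atom if needed. Define $T^-(g;b)$ using the bottom $b$ units. With $b_0=1-2/\kappa$, put
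$$J_a(b)=\int ys_a+T^+(u_a-s_a;\,b_0+b)-T^-(s_a-\ell_a;\,b).$$

**Theorem 5 (Two trials).**

1. The data are compatible if and only if $B\ge0$ and $\ell_a\le u_a$ for all $a$, almost everywhere. Conditional probability densities $(q_a)_a$ are jointly attainable in the target if and only if
$$\ell_a\le q_a\le u_a\quad\text{and}\quad\int(s_a-q_a)_+\le B\qquad\text{for every }a.\tag{5}$$
2. For compatible data, $\mathcal M(\Lambda)=\prod_a[\mu_a^-,\mu_a^+]$, where
$$\mu_a^+=\mathbb E^o\Big[\max_{0\le b\le B}J_a(b)\Big].$$
The lower endpoints follow by reflection. The arm-wise endpoints are obtained by replacing $B$ with $B_a$.
3. If in addition the conditional outcome laws have no atoms, then $J_a$ is strictly increasing on $[0,B_a]$, so $\mu_a^+=\mathbb E^o[J_a(B)]$. With two arms, both endpoints of $\mathcal T(\Lambda)$ then lie strictly inside $\mathcal T^{\rm arm}(\Lambda)$ unless $\delta_{+1}(X)=\delta_{-1}(X)$ almost surely. In that case the intervals coincide.

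See Appendix A.3.

The arm in which the trials disagree most sets the budget $B$ for all arms. Large disagreement among controls shows that the two trials over-represent different kinds of units. The target therefore cannot be extreme relative to both trials in the treated arm.

**Corollary 6 (Binary outcomes).** Suppose $\mathcal A=\{+1,-1\}$, all $K$ trials include both arms, and outcomes are binary with conditional success probabilities $\theta_{ka}$. Put $\delta_{kk'}=\max_a|\theta_{ka}-\theta_{k'a}|$. For compatible data, $\mathcal M(\Lambda)=\prod_a[\mu_a^-,\mu_a^+]$ with
$$\mu_a^-=\mathbb E^o\max_{k,k'}\max\Big\{\frac{\theta_{ka}}\Lambda,\ 1-\Lambda(1-\theta_{ka}),\ \frac{\theta_{ka}+\theta_{k'a}+\delta_{kk'}-1+\Lambda^{-1}}\kappa\Big\},$$
$$\mu_a^+=\mathbb E^o\min_{k,k'}\min\Big\{\Lambda\theta_{ka},\ 1-\frac{1-\theta_{ka}}\Lambda,\ \frac{\theta_{ka}+\theta_{k'a}-\delta_{kk'}+\Lambda-1}\kappa\Big\}.$$
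See Appendix A.4.

In each formula, the first two terms are the single-trial bounds. The third comes from sharing the modifier.

### 4.4 When arm-wise bounds are sharp

**Theorem 7 (Loop criterion).** If $\mathcal N$ has no loop, then $\mathcal M(\Lambda)=\mathcal M^{\rm arm}(\Lambda)$ for all data. If $\mathcal N$ has a loop, then for every $\Lambda>1$ there are compatible binary data with $\mathcal M(\Lambda)\subsetneq\mathcal M^{\rm arm}(\Lambda)$. See Appendix A.5.

One trial forms a star, which has no loop, so Theorem 4 then returns the single-trial bounds. The proof also shows that $\mathcal M(\Lambda)$ need not be a product of intervals when three trials compare three arms in a triangle. In general, therefore, a contrast must be optimized jointly, as in (4).

To measure the loss in the presence of loops, define
$$\Gamma_m(\Lambda)=\min\big\{\Gamma\ge1:\ \phi^+_\Gamma(\mathrm{Bin}(m,\rho))\ge m(1-\rho)\big\}.\tag{6}$$
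The binomial parameter here is $\rho=1/(1+\Lambda)$.

**Theorem 8 (Exact cost of separating the arms).** If every trial has at most $m$ arms, then
$$\mathcal M(\Lambda)\subseteq\mathcal M^{\rm arm}(\Lambda)\subseteq\mathcal M(\Gamma_m(\Lambda)).$$
The value $\Gamma_m(\Lambda)$ is optimal, even for the ATE. For $m\ge2$ and $1<\Gamma<\Gamma_m(\Lambda)$, some finite network of $m$-arm trials has data that are compatible at level $\Gamma_{m-1}(\Lambda)$ and satisfy $\mathcal T^{\rm arm}(\Lambda)\not\subseteq\mathcal T(\Gamma)$. Moreover,
$$\Gamma_1(\Lambda)=\Lambda,\qquad\Gamma_2(\Lambda)=\Lambda^2,\qquad\lim_{\Lambda\downarrow1}\frac{\log\Gamma_m(\Lambda)}{\log\Lambda}=\frac{m}{\mathbb E|2\,\mathrm{Bin}(m,\frac12)-m|}.$$
See Appendix A.6.

The last ratio is asymptotic to $\sqrt{\pi m/2}$. The inflation does not depend on the number of trials or on the total number of treatments.

Let $\Lambda^\star=\inf\{\Lambda>1:0\in\mathcal T(\Lambda)\}$ be the tipping point, and define $\Lambda^\star_{\rm arm}$ likewise. For every network of two-arm trials, Theorem 8 gives
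$$\Lambda^\star_{\rm arm}\le\Lambda^\star\le(\Lambda^\star_{\rm arm})^2 .$$

## 5 Estimation

### 5.1 Discrete optimization formulation

Suppose $|Y|\le C$ and, after a coordinatewise transformation, $\mathcal X\subseteq[0,1]^p$. We have i.i.d. samples of size $n_k$ from trial $k$ and $n_o$ from the target. Let $\hat P^o_X$ be the empirical target law and set
$$\hat H_{ka}(O)=\frac1{n_k}\sum_{i=1}^{n_k}\frac{\hat w_k(X_i)\,\mathbf 1\{A_i=a\}}{e_{ka}(X_i)}\,\mathbf 1\{(X_i,Y_i)\in O\}.$$

Take a product grid on $[0,1]^p\times[-C,C]$ that contains the endpoints and has mesh $h$ and $L$ points. For a signed measure, let $\|\cdot\|$ be its largest absolute mass on a lower orthant with corner in the grid.

Minimize and maximize $\sum_v\int y\,d(G_{+1,v}-G_{-1,v})$ over nonnegative measures on the grid, subject to
$$\Big\|\sum_vv_kG_{av}-\hat H_{ka}\Big\|\le\epsilon,\qquad G_{av}(\cdot\times\mathbb R)=\Pi_v,\qquad\Big\|\sum_v\Pi_v-\hat P_X^o\Big\|\le\epsilon,\tag{7}$$
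with $\sum_v\Pi_v$ a probability measure. Call the optimal values $\hat\tau^\pm$ and put $\hat{\mathcal T}=[\hat\tau^--h,\hat\tau^++h]$. This set is empty if (7) is infeasible. The construction is the standard projection of a confidence region, as used for discrete causal models by Duarte et al. (2024).

The covariates must stay in the program even when $K=1$. The program of Asiaee et al. normalizes once over a whole arm, whereas their population bounds normalize at each $x$. Take $Y=X\sim\mathrm{Bernoulli}(1/2)$ with no covariate shift. The sharp upper bound on the mean is $1/2$, but the pooled program converges to $1-1/(2\Lambda)$. Their consistency result (Theorem 6 of their paper) therefore fails as stated, and their estimator can be conservative in the limit.

### 5.2 A greedy algorithm

For two trials and a stratum with $n$ outcome values, the upper bound in Theorem 5 takes $O(n\log n)$ operations per arm.

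1. Compute $B$ from all arms. Sort the outcomes of arm $a$ and start from $q=s_a$.
2. Add mass $b_0$ from the top down, filling each value up to $u_a$.
3. Move mass from the lowest value with $q>\ell_a$ to the highest value with $q<u_a$. Stop when total mass $B$ has moved, or when the donor is no longer below the recipient.

This is exact because $J_a$ is concave and its slope during step 3 is the recipient's outcome minus the donor's. No comparable algorithm exists for all networks unless $\mathrm P=\mathrm{NP}$.

**Theorem 9 (Complexity).** Consider rational inputs with finite outcome supports and no covariates. If either $K$ or $|\mathcal A|$ is bounded, $\tau^+$ is computable in polynomial time. In general, computing $\tau^+$ is NP-hard under Turing reductions. This remains so for compatible binary data with $\Lambda=2$ and each arm in at most two trials. See Appendix A.7.

### 5.3 Consistency

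Let $\mathcal E$ be the event that $\|\hat P_X^o-P_X^o\|\le\epsilon$ and $\|\hat H_{ka}-H_{ka}\|\le\epsilon$ for all $(k,a)\in\mathcal N$.

**Theorem 10 (Coverage and consistency).** In the setting of Section 5.1, suppose the population data are compatible.

1. On $\mathcal E$ we have $\mathcal T(\Lambda)\subseteq\hat{\mathcal T}$.
2. If $h,\epsilon\to0$ and $\mathbb P(\mathcal E)\to1$, then $\hat{\mathcal T}\to\mathcal T(\Lambda)$ in Hausdorff distance, in probability.
3. Suppose $w_k/e_{ka}\le M$, and $\max_k\|\hat w_k-w_k\|_\infty\le\zeta$ with probability at least $1-\alpha'$. Let $n$ be the smallest sample size and $|\mathcal N|$ the number of edges. Then $\mathbb P(\mathcal E)\ge1-\alpha-\alpha'$ for
$$\epsilon=M\sqrt{\frac{\log(2L(|\mathcal N|+1)/\alpha)}{2n}}+\frac\zeta\eta .$$

See Appendix A.8.

## 6 Examples

Both examples are population calculations without covariates.

### 6.1 Comparison to alternatives

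Take $\Lambda=3/2$ and two trials with binary outcomes. The treated success rate is $0.60$ in both. The control rates are $0.35$ and $0.65$.

The arm-wise bounds are $\mu_{+1}\in[2/5,11/15]$ and $\mu_{-1}\in[19/40,21/40]$. Corollary 6 leaves the second interval unchanged and shrinks the first to $[7/13,42/65]$.

| Method | Interval for $\tau$ | Width |
|---|---|---|
| Single-trial theorem, trial 1 | $[-0.125,\ 0.500]$ | 0.625 |
| Single-trial theorem, trial 2 | $[-0.367,\ 0.258]$ | 0.625 |
| Arm-wise, both trials | $[-0.125,\ 0.258]$ | 0.383 |
| Sharp | $[0.013,\ 0.171]$ | 0.158 |

Only the sharp interval determines the sign.

### 6.2 Point identification

Take $\Lambda=2$ and three trials. The control outcome takes the values $(y_1,y_2,y_3)=(0,\frac12,1)$. Trial $k$ gives probability $2/3$ to $y_k$ and $1/6$ to each other value.

The target must give each $y_k$ probability at least $1/3$, so its control outcome is uniform. The likelihood ratio of trial $k$ to the target must then equal $2$ on $\{Y(-1)=y_k\}$ and $1/2$ elsewhere. The three ratios sum to $3$. Hence the target law of $\mathbf Y$ is the average of the three trial laws.

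If the treated outcome is $\mathrm{Bernoulli}(0.6)$ in every trial, then $\mathcal T(2)=\{0.1\}$, while $\mathcal T^{\rm arm}(2)=[-0.2,0.3]$. The ratio of the two widths thus has no finite bound.

## 7 Conclusion and Future Work

The single-trial theorem belongs to the loop-free case of a result that holds for all networks. In a loop, each arm carries information about how the trial populations differ, and this information restricts the other arms. Theorem 4 uses all of it, and Theorem 8 gives its largest possible value on the scale of $\Lambda$.

**Discussion and future work.** The shared model suits shifts caused by who enrolls. Shifts caused by arm-specific differences in treatment delivery call for the arm-wise model. Both examples use a $\Lambda$ at or near the smallest compatible value, so applications should report the whole sensitivity curve. Program (7) grows exponentially in $p$ and $K$, and we prove no convergence rate for it. Efficient estimation of (4) remains open.

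## Appendix A. Proofs

We use one reformulation throughout. A law $P^o$ of $(X,\mathbf Y)$ with the given covariate marginal belongs to an admissible model if and only if there are random variables $R_k\in[\Lambda^{-1},\Lambda]$, possibly on an extended space, such that
$$\mathbb E^o\big[R_k\mathbf 1\{(X,Y(a))\in\cdot\}\big]=H_{ka}\qquad((k,a)\in\mathcal N).\tag{8}$$

For necessity, let $R_k$ be the density of $P_X^o(dx)P^k(d\mathbf y\mid x)$ with respect to $P^o$.

For sufficiency, note that (8) implies $\mathbb E^o[R_k\mid X]=1$. Define $P^k(d\mathbf y\mid x)$ by tilting $P^o(d\mathbf y\mid x)$ with $\mathbb E^o[R_k\mid X,\mathbf Y]$. This satisfies (2) and has marginals $F_{ka}(\cdot\mid x)$ outside a $P_X^o$-null set. On that null set, use any coupling of those marginals. Finally, assign treatment with probabilities $e_{ka}(X)$, independently of $\mathbf Y$ given $X$.

### A.1 Proof of Lemma 3

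Given an admissible model, draw $V_k\in\{\Lambda^{-1},\Lambda\}$ with conditional mean $R_k$ given $(X,\mathbf Y,R_1,\dots,R_K)$. Then (8) holds with $V_k$ in place of $R_k$. The measures
$$G_{av}=P^o\big((X,Y(a))\in\cdot,\ V=v\big),\qquad\Pi_v=P^o(X\in\cdot,\ V=v)$$
satisfy (3).

Conversely, given (3), write $G_{av}(dx,dy)=\Pi_v(dx)G_{av}(dy\mid x)$. Draw $(X,V)$ from $\Pi$, and then draw the $Y(a)$ independently from $G_{aV}(\cdot\mid X)$. Equation (8) holds with $R_k=V_k$.

For the structural form, take $U=V$, let $\xi$ be a vector of independent uniforms, and let $g_a$ be the conditional quantile function of $G_{av}$. In trial $k$, type $v$ has conditional probability $v_kP^o(V=v\mid X)$. ∎

### A.2 Proof of Theorem 4

**Compactness.** Put $\bar H_a=\sum_{k\in S_a}H_{ka}$. In (3), $G_{av}$ has a density $q_{av}\le\Lambda$ with respect to $\bar H_a$, and $\Pi_v$ has a density $\pi_v$ with respect to $P^o_X$. Let $\mathcal C$ be the set of nonnegative $(q,\pi)$ satisfying
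$$\sum_vv_kq_{av}=f_{ka}\quad((k,a)\in\mathcal N),\qquad\sum_v\pi_v=1.$$
It is convex, bounded and weak-$\star$ closed in a finite product of $L^\infty$ spaces, so it is weak-$\star$ compact.

The remaining condition in (3) is
$$\int t(x)q_{av}\,d\bar H_a=\int t\,\pi_v\,dP_X^o\qquad\text{for all }a,v\text{ and all }t\in L^1(P_X^o).\tag{9}$$
This condition is linear and weak-$\star$ closed. The map $\mu_a=\sum_v\int yq_{av}\,d\bar H_a$ is linear and weak-$\star$ continuous, because $y\in L^1(\bar H_a)$. By Lemma 3, $\mathcal M(\Lambda)$ is compact and convex.

**Duality.** For $t=(t_{av})$ with entries in $L^1(P_X^o)$, put
$$\mathcal L(q,\pi;t)=\sum_{a,v}\int(c_ay-t_{av}(x))\,q_{av}\,d\bar H_a+\sum_{a,v}\int t_{av}\pi_v\,dP_X^o .$$
Its infimum over $t$ is $c^\top\mu$ if (9) holds and $-\infty$ otherwise.

The minimax theorem of Sion (1958) allows supremum and infimum to be exchanged for a separately continuous concave–convex function on two convex sets, one of which is compact. Hence
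$$\max_{\mathcal M(\Lambda)}c^\top\mu=\inf_t\max_{\mathcal C}\mathcal L=\inf_t\mathbb E^o[D_c(X,t(X))].$$
The last equality holds because the constraints of $\mathcal C$ are pointwise. To obtain a measurable maximizer, choose the first optimal basic solution of each finite linear program.

**Pointwise minimization.** Feasible vectors in $\Psi_a$ have total mass at most $\Lambda$. So $D_c(x,\cdot)$ is Lipschitz and $D_c(X,0)$ is integrable. Substituting any solution of (3) shows that $D_c(x,t)\ge\sum_ac_a\mathbb E^o[Y(a)\mid X=x]$, which is an integrable lower bound independent of $t$.

Enumerate the rational vectors as $t^1=0,t^2,\dots$. The minimum $\min_{i\le j}D_c(x,t^i)$ is achieved by a simple measurable function $t(x)$. Dominated convergence as $j\to\infty$ gives $\inf_t\mathbb E^oD_c(X,t(X))\le\mathbb E^o\inf_tD_c(X,t)$. The reverse inequality is immediate. ∎

### A.3 Proof of Theorem 5

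**Step 1 (the four types).** Fix $x$ and an arm, and omit the arm index. Write $q_{++},q_{+-},q_{-+},q_{--}$ for the type densities, where $+$ stands for $\Lambda$. Let $q$ be their sum and let $d=q_{+-}+q_{-+}$. The two data constraints are equivalent to
$$f_1-f_2=\omega(q_{+-}-q_{-+}),\qquad\kappa(s-q)=\omega(q_{++}-q_{--}).$$
Thus $q$ and $d$ determine all four densities. They are nonnegative exactly when
$$d^{\rm lo}:=\frac{|f_1-f_2|}\omega\le d\le q-\frac{\kappa|s-q|}\omega=:d^{\rm hi}.$$

We have $|f_1-f_2|+\kappa|s-q|=\max_k|2f_k-\kappa q|$. It follows that $d^{\rm lo}\le d^{\rm hi}$ if and only if $\ell\le q\le u$. Within this range, $d^{\rm lo}=d^{\rm hi}$ wherever $q\in\{\ell,u\}$.

For a probability density $q$, we have $\int(q-s)=b_0$, and therefore
$$\int d^{\rm lo}=\frac{2\delta_a}\omega,\qquad\int d^{\rm hi}=\frac2\omega\Big(1-\Lambda^{-1}-\kappa\int(s-q)_+\Big).\tag{10}$$

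**Step 2 (matching the arms).** The integrals of $f_1-f_2$, $s-q$ and $q$ are the same in every arm. The four type masses therefore agree across arms exactly when $\int d$ does.

In each arm, $\int d$ can take any value between the two numbers in (10), by interpolating between $d^{\rm lo}$ and $d^{\rm hi}$. A common value exists exactly when each upper limit is at least $2\max_a\delta_a/\omega$. This is the second condition in (5). Choosing that common value makes the construction measurable in $x$. Lemma 3 now proves the characterization (5).

Condition (5) requires $\ell_a\le u_a$ and $B\ge0$. Conversely, $\ell_a\le u_a$ implies $\ell_a\le s_a\le u_a$, and $B\ge0$ implies
$$\int s_a=2/\kappa\le1\le\Lambda(1-\delta_a)=\int u_a.$$
Some convex combination of $s_a$ and $u_a$ then has mass one and satisfies (5). This proves part 1.

**Step 3 (optimization).** The function $J_a$ is defined on all of $[0,B_a]$, because
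$$\int(u_a-s_a)-b_0=\Lambda\kappa B_a\ge B_a,\qquad\int(s_a-\ell_a)-B_a=\frac{\Lambda-1-\delta_a}{\kappa\Lambda^2}\ge0 .$$
It is continuous, and it is concave since $T^+$ is concave and $T^-$ is convex in the mass.

Let $q_a$ satisfy (5) and put $b=\int(s_a-q_a)_+$. Then $q_a$ is obtained from $s_a$ by removing mass $b$ from $s_a-\ell_a$ and adding mass $b_0+b$ from $u_a-s_a$. Its mean is thus at most $J_a(b)$.

Conversely, remove the bottom $b$ units and add the top $b_0+b$ units. The result is a density between $\ell_a$ and $u_a$, with $\int(s_a-q_a)_+\le b$ and mean $J_a(b)$. The thresholds and the least maximizing $b$ are measurable in $x$. Since (5) is convex and separates across arms, we obtain the stated product of intervals.

By (10), every probability density between $\ell_a$ and $u_a$ satisfies $\int(s_a-q_a)_+\le B_a$. The same argument with $B_a$ therefore gives the arm-wise endpoints. This proves part 2.

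**Step 4 (strictness).** Without atoms, there is $t\in[-\infty,\infty]$ for which $q^\circ=\ell_a\mathbf 1_{y\le t}+u_a\mathbf 1_{y>t}$ has mass one. If $t$ is infinite, $q^\circ$ is the only arm-wise feasible density. Otherwise, every other feasible $q$ satisfies
$$\int y(q^\circ-q)=\int|y-t|\,|q^\circ-q|>0.$$
So $q^\circ$ is the unique arm-wise maximizer.

For $q^\circ$ we have $d^{\rm lo}=d^{\rm hi}$, and (10) gives $\int(s_a-q^\circ)_+=B_a$. For $b<B_a$, the density built in Step 3 must therefore differ from $q^\circ$, so $J_a(b)<J_a(B_a)$. By concavity, $J_a$ is strictly increasing.

Both conditional endpoints for arm $a$ consequently move strictly inward exactly when $B<B_a$. With two arms, this happens for some arm exactly when $\delta_{+1}\ne\delta_{-1}$. Integrating over $X$ proves part 3. ∎

### A.4 Proof of Corollary 6

Fix $x$ and a pair of target success probabilities. The target joint law has one free parameter, $P^o(Y(+1)=Y(-1)=1\mid x)$. The values allowed by trial $k$ form the projection of a polytope, which is a compact interval, possibly empty.

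Finitely many intervals have a common point if and only if every two of them intersect. The largest left endpoint is then a measurable choice. Hence the pair of means is attainable exactly when (5) holds for every pair of trials $k,k'$, allowing $k=k'$.

The envelope conditions in (5) give the first two terms of each formula. By (10), they also imply $B\ge0$. Since $\int(s_a-q_a)\le0$, the difference $s_a-q_a$ is positive at no more than one of the two outcomes. With target success probability $\theta$, the budget condition thus becomes
$$\frac{\theta_{ka}+\theta_{k'a}}\kappa-\theta\le B,\qquad\frac{2-\theta_{ka}-\theta_{k'a}}\kappa-(1-\theta)\le B,$$
where $B=(1-\Lambda^{-1}-\delta_{kk'})/\kappa$. Rearranging gives the third terms. ∎

### A.5 Proof of Theorem 7

**No loop.** Let $(Q_a)$ be arm-wise feasible and put $r_{ka}=dH_{ka}/dQ_a$. For each arm, form a local law as follows. Draw $(X,Y(a))\sim Q_a$, and then draw independent $V_k\in\{\Lambda^{-1},\Lambda\}$, $k\in S_a$, with means $r_{ka}(X,Y(a))$. In every local law $\mathbb E[V_k\mid X]=1$, so $\mathbb P(V_k=\Lambda\mid X)=\rho$.

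Draw $X\sim P_X^o$. Root each component of $\mathcal N$ at a trial, draw its $V_k$ with this distribution, and traverse the tree. On reaching arm $a$ from trial $k$, draw $Y(a)$ and $(V_{k'})_{k'\in S_a\setminus\{k\}}$ from their local law given $(X,V_k)$.

None of these variables has been drawn before, since there is no cycle. By induction, every local law is preserved. Thus (8) holds with $R_k=V_k$.

**A loop.** Let $k_1,a_1,k_2,\dots,k_j,a_j,k_{j+1}=k_1$ be a cycle, with $j\ge2$. Use no covariates. Let every $F_{ka}$ be $\mathrm{Bernoulli}(\rho)$, except that $F_{k_1a_1}$ is $\mathrm{Bernoulli}(1-\rho)$.

These data are compatible: take independent $\mathrm{Bernoulli}(\rho)$ target outcomes, $R_{k_1}=\Lambda^{2Y(a_1)-1}$, and all other $R_k=1$.

The arm-wise model allows $\mu_{a_2}=\dots=\mu_{a_j}=1-\rho$. Suppose an admissible model had these means. For $i\ge2$ and $k\in\{k_i,k_{i+1}\}$, equation (8) gives
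$$\mathbb E^o[R_k\mid Y(a_i)]=\Lambda^{1-2Y(a_i)}.$$
The right side is an endpoint of $[\Lambda^{-1},\Lambda]$, so $R_k$ equals it almost surely. Hence $R_{k_2}=\dots=R_{k_j}=R_{k_1}$. This forces $F_{k_1a_1}=F_{k_2a_1}$, a contradiction.

**The triangle.** Suppose the network is just this cycle, with $j=3$. Each of the two extreme means is then attainable alone.

- For $\mu_{a_2}=1-\rho$, use independent outcomes, keep $R_{k_1}$, and set $R_{k_2}=R_{k_3}=\Lambda^{1-2Y(a_2)}$.
- For $\mu_{a_3}=1-\rho$, start from the compatible model above and set $Y(a_3)=1-Y(a_1)$ and $R_{k_3}=R_{k_1}$.

They are not attainable together, so $\mathcal M(\Lambda)$ is not a product. ∎

### A.6 Proof of Theorem 8

**Step 1 (values of $\Gamma_m$).** Let $N\sim\mathrm{Bin}(m,\rho)$. By (1), $\phi_\Gamma^+(\mathrm{Bin}(m,\rho))$ is continuous in $(\Gamma,\rho)$, and it is nondecreasing in $\Gamma$ by definition. The weight $\Lambda^{2N-m}$ tilts $N$ to $\mathrm{Bin}(m,1-\rho)$. Hence the minimum in (6) exists, is at most $\Lambda^m$, and satisfies the constraint with equality.

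For $m=1$, taking $t=0$ in (1) bounds $\phi_\Gamma^+$ by $\Gamma\rho$. For $m=2$, taking $t=1$ bounds it by $1+\Gamma\rho^2-(1-\rho)^2/\Gamma$. These bounds are strictly increasing in $\Gamma$ and reach $m(1-\rho)$ at $\Lambda$ and $\Lambda^2$, respectively. This gives $\Gamma_1$ and $\Gamma_2$.

At $\Gamma=\Gamma_m(\Lambda)$, subtracting $\mathbb EN$ in (1) gives
$$m(1-2\rho)=\min_t\big\{(\Gamma-1)\mathbb E(N-t)_++(1-\Gamma^{-1})\mathbb E(t-N)_+\big\}.$$
As $\Lambda\downarrow1$, the left side is asymptotic to $\frac m2\log\Lambda$. The right side is asymptotic to $\log\Gamma\cdot\mathbb E|\mathrm{Bin}(m,\frac12)-\frac m2|$. The stated limit follows.

**Step 2 (inclusion).** The first inclusion holds by definition. For the second, let $(Q_a)$ be arm-wise feasible and put $r_{ka}=dH_{ka}/dQ_a$. In the target, make the $Y(a)$ independent given $X$, with these marginals.

Fix a trial $k$. For its arms, draw conditionally independent Bernoulli variables $Z_a$ with success probabilities $(r_{ka}(X,Y(a))-\Lambda^{-1})/\omega$. Add independent $\mathrm{Bernoulli}(\rho)$ variables until there are $m$ in all. Given $X$, these $m$ variables are i.i.d. $\mathrm{Bernoulli}(\rho)$. Let $N$ be their sum.

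By Step 1, some function $R_k$ of $N$ takes values in $[\Gamma_m^{-1},\Gamma_m]$ and satisfies $\mathbb ER_k=1$ and $\mathbb E[R_kN]=m(1-\rho)$. By symmetry, $\mathbb E[R_kZ_a]=1-\rho$. Therefore
$$\mathbb E[R_k\mid Z_a]=\Lambda^{-1}+\omega Z_a .$$
The other $m-1$ variables are independent of $(X,Y(a),Z_a)$, so $\mathbb E[R_k\mid X,Y(a)]=r_{ka}(X,Y(a))$. This is (8) at level $\Gamma_m$. The same target law serves every trial, which proves the inclusion.

**Step 3 (the extremal network).** Fix $1<\Gamma<\Gamma_m(\Lambda)$. By continuity, choose a rational $\Lambda_0\in(1,\Lambda]$ such that $\rho_0=1/(1+\Lambda_0)=j/n$ satisfies
$$\phi^+_\Gamma(\mathrm{Bin}(m,\rho_0))<m(1-\rho_0).\tag{11}$$

Use $m$ arms and no covariates. Arm $+1$ is $\mathrm{Bernoulli}(\rho_0)$ in every trial. Each other arm takes $n$ distinct values, labeled by $\mathbb Z_n$.

There is one trial for each $k=(k_a)_{a\ne+1}\in\mathbb Z_n^{m-1}$, and it includes all arms. Put $I(k_a)=\{k_a+1,\dots,k_a+j\}$. In trial $k$, arm $a\ne+1$ has mass $\Lambda_0/n$ at each label in $I(k_a)$ and mass $1/(n\Lambda_0)$ at every other label.

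The arm-wise model at level $\Lambda$ allows $\mu_{+1}=1-\rho_0$, with uniform laws in the other arms. The data are also compatible at level $\Gamma_{m-1}(\Lambda)$: apply Step 2 to the other $m-1$ arms and append an independent $\mathrm{Bernoulli}(\rho_0)$ outcome.

**Step 4 (optimality).** Suppose a model admissible at level $\Gamma$ has $\mu_{+1}\ge1-\rho_0$. Draw $k$ uniformly and independently of $\mathbf Y\sim P^o$, and put
$$N'=1-Y(+1)+\sum_{a\ne+1}\mathbf 1\{Y(a)\in I(k_a)\}.$$
By (8), $\mathbb ER_k=1$ and $\mathbb E[R_kN']=m(1-\rho_0)$.

Given $\mathbf Y$, the $m-1$ indicators are i.i.d. $\mathrm{Bernoulli}(\rho_0)$. Also, $1-Y(+1)$ has success probability at most $\rho_0$. So $N'$ is stochastically dominated by $\mathrm{Bin}(m,\rho_0)$. By (1), $\phi_\Gamma^+$ respects stochastic order, and we obtain a contradiction with (11).

By compactness, there is $\gamma>0$ such that $\mu_{+1}\le1-\rho_0-\gamma$ in every model admissible at level $\Gamma$. This $\gamma$ does not depend on the numerical values attached to the labels. Choose those values in $[0,\gamma/2]$. The arm-wise ATE from Step 3 is then at least $1-\rho_0-\gamma/2$, which exceeds every element of $\mathcal T(\Gamma)$. ∎

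### A.7 Proof of Theorem 9

**Tractable cases.** With at most $n$ outcomes per arm, (3) is a linear program in $O(2^K|\mathcal A|n)$ variables. Definition 2 is itself a linear program in at most $(K+1)n^{|\mathcal A|}$ variables. One of these has polynomial size in each stated case.

**Construction.** Take a 3-colorable graph with two distinct marked vertices $i_0,j_0$, and let $\Lambda=2$. Create a trial $(i,\chi)$ for each vertex $i$ and color $\chi\in\{1,2,3\}$. Two distinct trials *conflict* if they have the same vertex, or if they have the same color and adjacent vertices.

For each conflicting pair, create an arm used only by those two trials, with success probabilities $3/4$ and $1/4$. Arm $+1$ appears in trials $(i_0,1)$ and $(j_0,1)$, with success probability $1/3$ in both. Arm $-1$ appears in one trial and is identically zero.

We claim that the data are compatible, and that $\tau^+=2/3$ exactly when some proper coloring gives $i_0$ and $j_0$ the same color. Note that $\tau^+\le2/3$ always holds.

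**From colorings to models.** Permute the colors of a proper coloring uniformly at random. Set $R_{(i,\chi)}=2$ if $i$ receives color $\chi$, and $1/2$ otherwise.

Consider a conflicting pair $k,k'$ whose arm has success probability $3/4$ in trial $k$. Let its outcome be $1$ if $R_k=2$, $0$ if $R_{k'}=2$, and a fair coin otherwise. Tilting by $R_k$ and $R_{k'}$ gives success probabilities $3/4$ and $1/4$, as required.

An independent $Y(+1)\sim\mathrm{Bernoulli}(1/3)$ now proves compatibility. If the marked vertices share a color, we may instead take $Y(+1)=\mathbf 1\{R_{(i_0,1)}=1/2\}$. This also satisfies (8) and gives $\tau=2/3$.

**From models to colorings.** Take an admissible model with types $V$ as in Appendix A.1. Each event $\{V_k=2\}$ has probability $1/3$. For a conflicting pair with arm $a$,
$$1=\|F_{ka}-F_{k'a}\|_1\le\mathbb E^o|V_k-V_{k'}|=\tfrac32P^o(V_k\ne V_{k'}).$$
The events $\{V_k=2\}$ and $\{V_{k'}=2\}$ are therefore almost surely disjoint. It follows that $V$ almost surely encodes a proper coloring.

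If $\tau=2/3$, the argument of Appendix A.5 gives $V_{(i_0,1)}=V_{(j_0,1)}$. Both marked vertices then have color $1$ with probability $1/3$. This proves the claim.

**Reduction.** Deciding 3-colorability is NP-complete (Garey et al., 1976). Insert the edges of a given graph one at a time. Suppose the current graph is 3-colorable and the next edge is $ij$.

Attach a new vertex $i_0$ to $i$ alone and put $j_0=j$. The resulting graph is 3-colorable. It has a coloring in which $i_0$ and $j_0$ agree exactly when adding $ij$ preserves 3-colorability. One evaluation of $\tau^+$ per edge thus decides 3-colorability. ∎

### A.8 Proof of Theorem 10

**Coverage.** Round a solution of (3) upward to the grid in every coordinate. This preserves the masses of the grid orthants and the equality of covariate marginals. On $\mathcal E$, the rounded solution satisfies (7). Each arm mean increases by an amount in $[0,h]$, so the ATE changes by at most $h$. This proves part 1.

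**Convergence.** Take any sequence of samples in $\mathcal E$ with $h,\epsilon\to0$, and any sequence of solutions of (7). These are subprobability measures on a compact set, so every subsequence has a further weakly convergent subsequence.

The distribution function of $\sum_vv_kG_{av}$ is within $2\epsilon$ of that of the rounded $H_{ka}$ at all grid points. Both measures live on the grid, so the same bound holds everywhere. The rounded $H_{ka}$ converges weakly to $H_{ka}$. Hence the limit satisfies the first condition in (3).

The third condition follows in the same way. The second is preserved by weak limits. Since $y$ is bounded and continuous, Lemma 3 shows that every limit point of the objective lies in $\mathcal T(\Lambda)$. Together with part 1 and $\mathbb P(\mathcal E)\to1$, this proves part 2.

**Choice of $\epsilon$.** With the true weights, each estimated orthant mass is an average of i.i.d. variables in $[0,M]$ with the correct mean. This includes the target sample, because $M\ge1$. There are at most $L(|\mathcal N|+1)$ such averages. Hoeffding's inequality and a union bound give the first term of $\epsilon$, with failure probability at most $\alpha$.

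Outside an event of probability $\alpha'$, replacing $w_k$ by $\hat w_k$ changes each average by at most $\zeta/\eta$. This proves part 3. ∎
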